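\documentclass[12pt]{article}
\usepackage{amssymb, amsmath}

\newcommand{\ra}{\rightarrow}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\PCR}{\mbox{\bf PC(R)}}
\newcommand{\PKR}{\mbox{\bf PK(R)}}
\newcommand{\PK}{\mbox{\bf PK}}
\newcommand{\LF}{\mbox{\bf LF}}
\newcommand{\AX}{\mbox{\bf AX}}
\newcommand{\Ft}{\mathbb{F}_2}
\newcommand{\Eval}{\mathrm{Eval}}
\newcommand{\Loop}{\mathrm{Loop}}
\newcommand{\Add}{\mathrm{Add}}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\sel}{\mathrm{sel}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\begin{document}

\begin{center}
{\large\bf Relativized Propositional Formulas and Proofs\\
in Logarithmic Space}\\
Working paper, January, 2027
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Motivation:}\\
Ordinary propositional formulas can be evaluated in logarithmic space [13],
and even in ALOGTIME [3]. Thus a proof in Gentzen's system \PK\ uses only
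logspace concepts. S.~Cook [7] relativizes the propositional calculus by
adding an oracle symbol $R$, which may take any number of arguments and may
be nested to any depth. Is the quantifier-free part of his calculus still
within logarithmic space?

We show that it is, in two senses. When $R$ is given as a finite list of
strings, formulas can be evaluated in logarithmic space (Theorem 1). Also
$R$ can be removed from proofs in his system \PKR\ at polynomial cost,
provided the new proof may use branching programs (Theorem 2). Without
branching programs we obtain size $s^{O(\log s/\log\log s)}$ from size $s$
(Theorem 3), and we leave open whether this can be made polynomial.
Nothing here concerns the quantified systems of [7].

{\bf Syntax and Semantics:}\\
We follow [7], where these definitions are credited to Ben-David and
Gringauze. A \PCR\ formula is formed from atoms and the constants $0,1$ by
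$\wedge,\vee,\neg$ and $R(A_1,\ldots,A_k)$, for any $k\geq 0$. To evaluate
it we need a truth assignment and a set $W$ of binary strings. The formula
$R(A_1,\ldots,A_k)$ is true when the values of its arguments spell a member
of $W$.

The {\em value problem} is to evaluate a \PCR\ formula, given the formula,
the assignment, and a list of the members of a finite set $W$. By the proof
of Theorem 1 in [7], a list of polynomial length suffices to satisfy any
satisfiable formula. All logarithms below have base 2.

{\bf Example:} Take a complete tree of degree $\log n$ and height
$\log n/\log\log n$, with atoms at its $n$ leaves and $R$ at the other nodes.
A list of at most $n$ strings can make $R$ any Boolean function of $\log n$
arguments. This is the iterated composition which Karchmer, Raz and
Wigderson [12] proposed as a candidate for superlogarithmic circuit depth.
Evaluating it depth first takes space $\log^2 n/\log\log n$.

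The example is an instance of the tree evaluation problem of [8].
J.~Cook and Mertz [6] found a much better method for that problem, and
noted its bearing on [12]. In the form given by Goldreich [11], it evaluates
a complete tree of degree $d$ and height $h$, with $c$-bit values and a full
table at each node, in space $O(dc+h\log(dc))$. This is logarithmic for the
example. But in a general \PCR\ formula both $d$ and $h$ can be linear in
the length of the formula, and the tables are not given in full.

{\bf Theorem 1:} The value problem for \PCR\ can be solved in deterministic
logarithmic space.

We use the Cook--Mertz identity (Lemma 1), together with the idea, going back
to Ben-Or and Cleve [2], of adding results to registers which are already in
use. The new step is to apply the identity at several scales inside one
node. The scales are nested so that the $j$-th largest argument is evaluated
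only $j^{O(1)}$ times, and the largest only once, whatever the degree of the
node. A standard polynomial fingerprint deals with long argument lists.

{\bf Definition 1:} Let $b\geq 2$. A {\em hashed tree} is a finite rooted
tree in which each node $v$, with children $v_1,\ldots,v_k$ ($k\geq 0$),
carries a linear map $h:\Ft^k\ra\Ft^b$ and a table of $R$-free formulas
$T[x]$, for $x\in\Ft^b$. Under a truth assignment, the {\em value} of $v$ is
the truth value of $T[h(z_1,\ldots,z_k)]$, where $z_j$ is the value of $v_j$.
We write $|v|$ for the number of nodes in the subtree at $v$.

A \PCR\ formula becomes a hashed tree as soon as we choose, for each $k$,
a map and a table for the occurrences of $R$ with $k$ arguments. At an atom
or constant we let $T[0]$ be that atom or constant. At $\wedge,\vee,\neg$
the map $h$ pads its argument with zeros, and $T$ holds the truth table.

{\bf Lemma 1:} (Cook and Mertz [6]; see also [11].) Let $d\geq 1$, let $u$ be
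least such that $2^u>d$, and let $K$ be the field with $2^{2u}$ elements.
There are an $\Ft$-space $V$ of dimension at most $4d$, linear maps
$L_\lambda:\Ft^d\ra V$, and functions $\delta_{c,\lambda}:V\ra\Ft$
($\lambda\in K^*$, $c\in\Ft^d$), such that for all $X\in V$ and
$a,c\in\Ft^d$,
$$ \sum_{\lambda\in K^*}\delta_{c,\lambda}(X+L_\lambda a)=
   \begin{cases} 1 & \mbox{if $a=c$,}\\ 0 & \mbox{otherwise.}\end{cases} $$
All these functions can be computed in space $O(d)$.

{\bf Proof:} Let $\ell=\lceil d/u\rceil$ and $V=K^\ell$. Since $u\leq d$, the
dimension $2u\ell$ is at most $4d$. Fix an $\Ft$-subspace $J\subseteq K$ of
dimension $u$, an injective linear map $\iota:\Ft^d\ra J^\ell$, and a linear
map $\pi:K\ra\Ft$ with $\pi(1)=1$. Put
$$ \chi_c(Y)=\prod_{i=1}^{\ell}\ \prod_{\eta\in J,\ \eta\neq(\iota c)_i}
     \frac{Y_i-\eta}{(\iota c)_i-\eta}. $$
Then $\chi_c(\iota a)$ is 1 if $a=c$ and 0 otherwise. The degree of $\chi_c$
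is $\ell(2^u-1)\leq(2^u-1)^2<|K^*|$. The sum of $\lambda^e$ over $K^*$ is 1
for $e=0$, and is 0 for $0<e<|K^*|$. Expanding in powers of $\lambda$
therefore gives
$$ \sum_{\lambda\in K^*}\chi_c(\lambda X+\iota a)=\chi_c(\iota a). $$
Now take $L_\lambda a=\lambda^{-1}\iota a$ and
$\delta_{c,\lambda}(Y)=\pi(\chi_c(\lambda Y))$. If $J,\iota,\pi$ are given
by coordinates in a polynomial basis of $K$, these expressions can be
evaluated directly in space $O(d)$. $\Box$

{\bf Blocks:} Let $r\geq 1$ be least such that $2^{2^r}>b$. Divide the
integers $j\geq 2$ into blocks $I_1,\ldots,I_r$, with associated dimensions
$d_t$, as follows:
$$ \begin{array}{lll}
 I_t=\{j: 2^{2^{t-1}}\leq j<2^{2^t}\}, & d_t=|I_t| & (t<r),\\[2pt]
 I_r=\{j: 2^{2^{r-1}}\leq j\}, & d_r=b. &
\end{array} $$
Then $d_1+\cdots+d_r\leq 2b$, and $d_t<2^{2^t}$ for every $t$. Apply Lemma 1
to $d_t$ to obtain $K_t$ and $V_t$. We have $|K_t|\leq 2^{2^{t+1}}$, and hence
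\begin{equation}\label{rank}
   |K_1|\cdots|K_t|\ \leq\ 2^{2^{t+2}}\ \leq\ j^8
   \qquad\mbox{for all $j\in I_t$.}
\end{equation}

Consider a node $v$ of a hashed tree. Renumber its children by decreasing
size, breaking ties from left to right, and permute the columns of $h$ to
match. Then
\begin{equation}\label{size}
   |v_j|\leq |v|/j.
\end{equation}
Let $I_1,\ldots,I_\rho$ be the blocks which meet $\{1,\ldots,k\}$, so that
$\rho=0$ if $k\leq 1$. For $j\in I_t$ with $j\leq k$, define
$w_j\in\Ft^{d_t}$ to be the unit vector belonging to $j$ if $t<r$, and the
$j$-th column of $h$ if $t=r$. The {\em summary} of the values
$z_1,\ldots,z_k$ is $a=(a_0,a_1,\ldots,a_\rho)$, where
$$ a_0=z_1,\qquad a_t=\sum_{j\in I_t,\ j\leq k}z_jw_j. $$
(Put $a_0=0$ if $k=0$.) So the summary lists the first few values and
records the contribution of all the others to $h$. In particular
$h(z_1,\ldots,z_k)=\bar h(a)$ for an explicit linear map $\bar h$.

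{\bf The Procedure:}\\
There is one global register $X=(X_1,\ldots,X_r)$, with $X_t\in V_t$. It has
at most $8b$ bits, and its initial contents are arbitrary. The bits $a_0,y$
and the loop variables are local to $v$.

\begin{description}
\item[$\Eval(v)$:] Set $a_0:=\Eval(v_1)$, or $a_0:=0$ if $k=0$. Set $y:=0$,
do $\Loop(1)$, and return $y$.

\item[$\Loop(t)$, for $t\leq\rho$:] For each $\lambda_t\in K_t^*$, do
$\Add(t)$, then $\Loop(t+1)$, then $\Add(t)$ again.

\item[$\Add(t)$:] For each $j\in I_t$ with $j\leq k$, execute the
{\em call command}
$$ z:=\Eval(v_j);\qquad X_t:=X_t+z\,L_{\lambda_t}w_j. $$

\item[$\Loop(\rho+1)$:] For each $c=(c_1,\ldots,c_\rho)$ with
$c_t\in\Ft^{d_t}$, execute the {\em table command}
$$ y:=y+T[\bar h(a_0,c)]\cdot\prod_{t=1}^{\rho}\delta_{c_t,\lambda_t}(X_t). $$
\end{description}

We call a table command {\em active} if the product of the $\delta$'s is 1.
An empty product is 1.

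{\bf Lemma 2:} $\Eval(v)$ returns the value of $v$ and restores $X$. Apart
from the work done inside recursive calls, it calls $v_1$ once, calls $v_j$
at most $2j^8$ times for $j\geq 2$, and executes at most
$2^{2b}\max(k,1)^8$ table commands.

{\bf Proof:} The counts follow from (\ref{rank}). For correctness we use
induction on $|v|$. By the induction hypothesis $\Add(t)$ adds
$L_{\lambda_t}a_t$ to $X_t$. The second $\Add(t)$ undoes the first, so every
Loop restores $X$. If $X^0$ is the initial register, then during
$\Loop(\rho+1)$ we have $X_t=X^0_t+L_{\lambda_t}a_t$ for all $t\leq\rho$.
For fixed $c$, the number of active table commands is therefore congruent
mod 2 to
\begin{equation}\label{parity}
  \prod_{t=1}^{\rho}\ \sum_{\lambda_t\in K_t^*}
       \delta_{c_t,\lambda_t}(X^0_t+L_{\lambda_t}a_t).
\end{equation}
By Lemma 1 this is 1 exactly when $c=(a_1,\ldots,a_\rho)$. So the final $y$
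is $T[\bar h(a)]$. $\Box$

{\bf Notation:} Let $F$ be the field with $2^b$ elements, identified with
$\Ft^b$. For $\alpha\in F$ we use the linear map
$$ h_\alpha(z_1,\ldots,z_k)=z_1+z_2\alpha+\cdots+z_k\alpha^{k-1}. $$

{\bf Proof of Theorem 1:} Let $n$ be the length of the input, and let $b$ be
least such that $2^b>2n^3$. For $\alpha\in F$, make the formula into a hashed
tree by giving each $k$-ary occurrence of $R$ the map $h_\alpha$ and the table
$$ T[x]=1\quad\mbox{iff}\quad
   h_\alpha(w)=x\mbox{ for some $w\in W$ of length $k$.} $$

Call $\alpha$ {\em bad} if the true argument string of some occurrence of $R$
has the same image under $h_\alpha$ as a different string of the same length
in $W$. There are at most $n^2$ pairs to consider, and each gives a nonzero
polynomial of degree less than $n$. So fewer than half of all $\alpha$ are
bad. If $\alpha$ is not bad, induction from the leaves shows that each node
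of the hashed tree has the same value as the corresponding subformula. Thus
we may run $\Eval$ for each $\alpha$ in turn and take the majority.

To run $\Eval$ we keep $X$, a pointer to the current node, the local
variables of that node, and a stack. The parent, size and rank of a node can
be recomputed in logarithmic space. When $v_1$ is called we push nothing,
since on returning from a first child we know where to resume. When $v_j$ is
called with $j\in I_t$, we push $a_0,y,\lambda_1,\ldots,\lambda_t$ and one bit
telling which of the two executions of $\Add(t)$ is in progress. On return
the pointer determines $j$, and hence the length of this record.

By (\ref{rank}) the record has at most $8\log j+3\leq 11\log j$ bits. By
(\ref{size}) the product of the ranks $j$ along a path is at most $n$. So the
whole stack has at most $11\log n$ bits. Field arithmetic, table entries and
the loop over $c$ involve no recursive calls, and share $O(\log n)$ bits of
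work space. $\Box$

{\bf Remark:} It follows that polynomial size formulas with oracle gates for
a sparse set can be replaced by polynomial size branching programs. We do
not improve the bounds of [6, 11] for general tree evaluation, where a node
may have a value of $\log n$ bits.

\begin{center}
{\large\bf Removing $R$ from Proofs}
\end{center}

The {\em size} of a proof is its number of symbols. Proofs need not be
tree-like. We use $\supset$ and $\lra$ as abbreviations, and $\vec B=\vec C$
for the conjunction of the formulas $B_i\lra C_i$.

{\bf System PK(R):}\\
As defined in [7], this has the axioms and rules of \PK, applied to \PCR\
formulas, together with the scheme
$$ \AX:\qquad \neg A\vee B,\ A\vee\neg B,\ R(\vec C,A,\vec D)
      \ \ra\ R(\vec C,B,\vec D). $$

To compare it with systems which lack $R$ we use Ackermann's reduction [1].

{\bf Definition 2:} Let $S$ be the sequent $\Gamma\ra\Delta$, and let
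$R_1,\ldots,R_m$ be its distinct subformulas which begin with $R$. Take new
atoms $q_1,\ldots,q_m$. For a subformula $A$ of $S$, let $A^\flat$ result from
replacing each outermost $R_i$ in $A$ by $q_i$. If $R_i$ is
$R(A_1,\ldots,A_k)$, let $\vec B_i$ be $(A_1^\flat,\ldots,A_k^\flat)$. A
{\em pair} is a pair $i<j$ such that $R_i$ and $R_j$ have equally many
arguments. The {\em flattening} $S^\flat$ is the $R$-free sequent
${\cal E},\Gamma^\flat\ra\Delta^\flat$, where ${\cal E}$ lists the formulas
$$ \vec B_i=\vec B_j\ \supset\ (q_i\lra q_j) $$
for all pairs.

The sequent $S$ is valid iff $S^\flat$ is. A \PK\ proof of $S^\flat$ gives a
\PKR\ proof of $S$ at polynomial cost: substitute $R_i$ for $q_i$ and derive
${\cal E}$ from \AX.

The difficulty is in the other direction, because a proof may apply $R$ to
arguments which do not occur in $S$. One can interpret $R$ by looking its
arguments up among the $\vec B_i$. But this copies each argument many times,
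and nesting multiplies the copies. Extended Frege avoids the copying by
using circuits. We show that branching programs suffice.

{\bf System LF:}\\
This ``logspace Frege'' system is \PK\ with {\em extension atoms}. Each
extension atom $e$ has one defining axiom
$$ \ra\ e\lra\big((p\wedge e')\vee(\neg p\wedge e'')\big), $$
where $p$ is an ordinary atom, and $e',e''$ are constants or earlier
extension atoms. The endsequent contains no extension atoms. Since $p$
cannot be an extension atom, each $e$ names a node of a deterministic
branching program. This is the system eLDT of Buss, Das and Knop [5], except
that we allow Boolean combinations of programs, as Das and Delkos [10] do in
their game for eLDT.

{\bf Theorem 2:} There is a polynomial time algorithm which transforms each
\PKR\ proof of a sequent $S$ into an \LF\ proof of $S^\flat$.

Fix a \PKR\ proof of $S$ of size $s$, and let $b$ be least such that
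$2^b>2s^3$. A proof is {\em short} if it can be constructed in time
polynomial in $s$. We use the following known properties of \PK\ (see [4],
and Chapters IX and X of [9]).

{\bf Fact:} For a list $C_1,\ldots,C_N$ of formulas there are polynomial size
formulas asserting ``exactly $e$ of $C_1,\ldots,C_i$ are true''. There are
polynomial time constructible \PK\ proofs that this count has a unique value
for each $i$, is 0 for $i=0$, and increases by the truth value of $C_{i+1}$ in
passing from $i$ to $i+1$. The pigeonhole principle also has such proofs.

Taking counts mod 2, we can express linear equations over $\Ft$ in the truth
values of given formulas, with constant coefficients. Induction on $i$
proves that the sum of two true equations is true. If an equation follows
from a list of equations, then either it or the equation $0=1$ is a sum of
members of the list. So the implication has a short proof. We refer to this
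as {\em linear reasoning}.

Our programs will test formulas rather than atoms. Let $B$ be an $R$-free
formula in ordinary atoms. We define a constant or extension atom
$\sel(B,e',e'')$, with a short proof that it is equivalent to
$(B\wedge e')\vee(\neg B\wedge e'')$. If $B$ is an atom we use a new defining
axiom, and if $B$ is a constant we take $e'$ or $e''$. Otherwise we put
\begin{align*}
 \sel(\neg B,e',e'') &= \sel(B,e'',e'),\\
 \sel(B\wedge C,e',e'') &= \sel(B,\sel(C,e',e''),e''),\\
 \sel(B\vee C,e',e'') &= \sel(B,e',\sel(C,e',e'')).
\end{align*}
This uses one extension atom for each occurrence of an atom in $B$.

A {\em program} is a finite acyclic graph in which each node $\mu$ is either a
sink, or tests such a formula $B$ and has successors $\mu_1$ (for true) and
$\mu_0$ (for false). We express ``the computation from $\mu$ reaches $\nu$''
by $[\mu,\nu]$. This is 1 if $\mu=\nu$, is 0 if $\mu$ is a sink other than
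$\nu$, and is $\sel(B,[\mu_1,\nu],[\mu_0,\nu])$ otherwise.

{\bf Lemma 3:} For programs of polynomial size, the following sequents have
short \LF\ proofs.

(a) $B\ra[\mu,\mu_1]$ and $\neg B\ra[\mu,\mu_0]$, if $\mu$ tests $B$.

(b) $[\mu,\nu],[\nu,\kappa]\ra[\mu,\kappa]$.

(c) $[\mu,\nu],[\mu,\kappa]\ra$\ , if $\nu$ and $\kappa$ are distinct sinks.

(d) $[\mu,\nu]\ra[f(\mu),f(\nu)]$, if $f$ maps one program into another,
preserving the test and the two successors of each node which is not a sink.

{\bf Proof:} Part (a) is immediate. We prove the others for every $\mu$,
working back from the sinks. They are trivial if $\mu$ is a sink. So is (b)
if $\mu\in\{\nu,\kappa\}$, and so is (d) if $f(\mu)=f(\nu)$. In the remaining
cases, unfold the definitions at $\mu$ (and at $f(\mu)$), split on the test,
and use the sequents already proved for $\mu_0$ and $\mu_1$. $\Box$

The {\em gate formula} of a node $v$ of a hashed tree is
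$$ G_v(z_1,\ldots,z_k)\ \equiv\ \bigvee_{x\in\Ft^b}
     \big(h(z_1,\ldots,z_k)=x\ \wedge\ T[x]\big). $$

{\bf Lemma 4:} Suppose a hashed tree has at most $s$ nodes and its tables
have polynomial size. Then we can assign to each node $v$ a constant or
extension atom $v^*$, depending only on the subtree at $v$, with a short \LF\
proof of
\begin{equation}\label{truth}
   \ra\ v^*\lra G_v(v_1^*,\ldots,v_k^*).
\end{equation}

{\bf Proof:} We first turn $\Eval(v)$ into a program $P_v$. It has an entry
node $\inn(X)$ for each register value $X$, and sinks $\out(X,z)$ for
$z\in\{0,1\}$.

Unroll $\Loop(1)$ into a list of call commands and table commands. At each
boundary between commands, including the two ends, there is a node for each
state $(X,a_0,y)$. They are connected as follows.

\begin{itemize}
\item $P_v$ begins with one copy of $P_{v_1}$, whose sink $\out(X,z)$ is
identified with the first state $(X,z,0)$. If $k=0$, then $\inn(X)$ is the
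first state $(X,0,0)$.

\item A call command uses four copies of $P_{v_j}$, one for each $(a_0,y)$.
The state $(X,a_0,y)$ is the entry $\inn(X)$ of its copy. The sink
$\out(X',z)$ of that copy is identified with the next state
$(X'+zL_{\lambda_t}w_j,a_0,y)$, where the addition is in component $t$.

\item At a table command the state $(X,a_0,y)$ tests $T[\bar h(a_0,c)]$. It
passes to $(X,a_0,y+1)$ if the test is true and the command is active at $X$,
and to $(X,a_0,y)$ otherwise.

\item The last state $(X,a_0,y)$ is identified with the sink $\out(X,y)$.
\end{itemize}

Let $N(v)$ be the number of test nodes in $P_v$, and let $M=2^{10b+2}$. By
Lemma 2,
$$ N(v)\ \leq\ N(v_1)+8\sum_{j=2}^k j^8N(v_j)+M\max(k,1)^8, $$
where the first term is absent if $k=0$. We claim that $N(v)\leq M|v|^{13}$.
The induction step is clear if $k\leq 1$. If $k\geq 2$, we absorb the last
term into the term for $j=k$ and use (\ref{size}):
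$$ \frac{N(v)}{M}\ \leq\ |v_1|^{13}+9\sum_{j=2}^k j^8|v_j|^{13}
   \ \leq\ |v|^{12}\Big(|v_1|+\sum_{j=2}^k\frac{9}{j^4}\,|v_j|\Big)
   \ \leq\ |v|^{13}. $$
So each $P_v$ has polynomial size.

Define $v^*$ to be $[\inn(0),\out(0,1)]$ in $P_v$. Working up from the
leaves, we prove (\ref{truth}) together with the sequents
\begin{equation}\label{run}
   v^*\lra z\ \ \ra\ \ [\inn(X),\out(X,z)]
\end{equation}
for all $X$ and $z$. Write $G$ for $G_v(v_1^*,\ldots,v_k^*)$. It suffices to
prove (\ref{run}) with $G$ in place of $v^*$. For then the case $X=0$ and
Lemma 3(c) give (\ref{truth}), and (\ref{run}) follows.

Fix $X$ and a vector $a=(a_0,\ldots,a_\rho)$. We argue under the hypothesis
that $a$ is the summary of $v_1^*,\ldots,v_k^*$. This is a list of linear
equations. There are polynomially many choices of $X$ and $a$, and the cases
$a$ are provably exhaustive. Paths are joined by Lemma 3(b).

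(i) By (\ref{run}) for $v_1$ and Lemma 3(d), the computation from $\inn(X)$
reaches the first state $(X,a_0,0)$. (If $k=0$ it starts there.)

(ii) Each execution of $\Add(t)$ leads from each state $(X',a_0,y)$ to the
state $(X'+L_{\lambda_t}a_t,a_0,y)$. To prove this, let $I$ run through the
initial segments of $\{j\in I_t:j\leq k\}$, and let $w$ run through
$\Ft^{d_t}$. We prove that if $\sum_{j\in I}v_j^*w_j=w$, then the commands for
$I$ lead from $(X',a_0,y)$ to $(X'+L_{\lambda_t}w,a_0,y)$. To extend $I$ by
$j$, split on $v_j^*$ and use (\ref{run}) for $v_j$, Lemma 3(d) and linear
reasoning. For the whole block the hypothesis gives $w=a_t$.

(iii) By (ii), the register value at each table command is a constant vector
determined by $X$ and $a$. So in constructing the proof we know which table
commands are active. At a given position, let $Y$ be the formal sum mod 2 of
the entries $T[x]$ tested by the active commands so far. We go along the
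list, one $\Add$ or one table command at a time, and prove for $y=0,1$ that
if $Y=y$, then the state with the known register value and the bits $a_0,y$
is reached from $\inn(X)$. An $\Add$ is handled by (ii). A table command is
handled by Lemma 3(a) and linear reasoning.

(iv) By (\ref{parity}) and Lemma 1, the final form $Y$ consists of the single
entry $T[\bar h(a)]$. Linear reasoning from the hypothesis gives
$h(v_1^*,\ldots,v_k^*)=\bar h(a)$, and hence $G\lra T[\bar h(a)]$. This
yields (\ref{run}) with $G$ in place of $v^*$.

Each node needs polynomially many sequents, each with a short derivation
from earlier ones. The sequents for the children are proved once and
reused. Lemma 1 is never formalized, since it is only applied to constant
vectors. $\Box$

It remains to choose the fingerprint. Which $\alpha$ is suitable depends on
the truth assignment, so we must prove inside \PK\ that one exists. Fix
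distinct elements $\alpha_1,\ldots,\alpha_Q$ of $F$, where $Q=s^3$. Let
$\Sep_\alpha$ be the conjunction over all pairs $i<j$ of
$$ h_\alpha(\vec B_i)=h_\alpha(\vec B_j)\ \supset\ \vec B_i=\vec B_j. $$

{\bf Lemma 5:} The sequent $\ra\Sep_{\alpha_1},\ldots,\Sep_{\alpha_Q}$ has a
short \PK\ proof.

{\bf Proof:} Fix a pair $i<j$, and let $k$ be the length of $\vec B_i$, so
that $1\leq k\leq s$. Let $P(\xi)$ be the polynomial of degree less than $k$
whose coefficients are the mod 2 sums of the corresponding formulas in
$\vec B_i$ and $\vec B_j$. Let $Z_l$ be the formula asserting
$P(\alpha_l)=0$. We give a short proof that if $P\neq 0$, then fewer than $k$
of the $Z_l$ are true.

Choose a set $E\subseteq F$ of $k$ points, none of which is an $\alpha_l$. Let
$U$ be the space of polynomials over $F$ of degree less than $k$. We
represent a member of $U$ by the $kb$ bits of its values on $E$. Define a
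linear map $D_l:U\ra U$ by
$$ (D_lf)(\beta)=f(\beta)/(\beta-\alpha_l)\qquad(\beta\in E). $$
If $f(\alpha_l)=0$, then $D_lf$ is the quotient $f/(\xi-\alpha_l)$. So the
following hold in $U$, where $\deg 0=-\infty$:
\begin{equation}\label{div}
\begin{array}{ll}
 D_lf=0\ \Longrightarrow\ f=0, & \\[2pt]
 f(\alpha_l)=0,\ \deg f<d\ \Longrightarrow\ \deg D_lf<d-1 & (1\leq d\leq k),\\[2pt]
 f(\alpha_l)=0,\ f(\alpha_{l'})=0\ \Longrightarrow\ (D_lf)(\alpha_{l'})=0
     & (l'\neq l).
\end{array}
\end{equation}
Each is an inclusion between two fixed $\Ft$-subspaces of $U$, and so has a
short proof by linear reasoning.

Put $P_0=P$. Let $P_l=D_lP_{l-1}$ if $Z_l$ is true, and $P_l=P_{l-1}$
otherwise. To express the bits of $P_l$ by formulas, fix a generator $\gamma$
of $F^*$ and a point $\beta\in E$. Write
$(\beta-\alpha_l)^{-1}=\gamma^{n_l}$ with $0\leq n_l<2^b$. Then
$$ P_l(\beta)=P(\beta)\,\gamma^{\,n_1Z_1+\cdots+n_lZ_l}. $$
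The exponent counts the true formulas in an initial segment of a list in
which each $Z_l$ is repeated $n_l$ times. So we can define the bits of
$P_l(\beta)$ by polynomially many cases, according to this count and the
value of $P(\beta)$. The Fact gives short proofs of the recurrence for $P_l$.

Now assume $P\neq 0$. For $l=0,\ldots,Q$ in turn, and for each $e\leq k$, we
prove that if exactly $e$ of $Z_1,\ldots,Z_l$ are true, then
$$ P_l\neq 0,\qquad \deg P_l<k-e,\qquad
   Z_{l'}\supset P_l(\alpha_{l'})=0\ \mbox{ for all $l'>l$.} $$
For $l=0$ this is linear reasoning. In passing from $l-1$ to $l$, nothing
changes if $Z_l$ is false. If $Z_l$ is true, then $P_{l-1}(\alpha_l)=0$ and we
apply (\ref{div}). For $e=k$ the conclusion is contradictory. So the count
never reaches $k$, as claimed.

Finally, suppose that every $\Sep_{\alpha_l}$ is false. Then each $\alpha_l$
is a root of the nonzero polynomial of some pair. Send $l$ to the first such
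pair, together with the number of roots of that polynomial among
$\alpha_1,\ldots,\alpha_{l-1}$. This number is less than $s$. It increases
after each root, so the map is provably injective. There are $s^3$ values
of $l$ and fewer than $s^2\cdot s$ possible images, which contradicts the
pigeonhole principle. $\Box$

{\bf Proof of Theorem 2:} Fix $\alpha\in\{\alpha_1,\ldots,\alpha_Q\}$. Make
each formula in the given proof into a hashed tree, by giving the $k$-ary
occurrences of $R$ the map $h_\alpha$ and the table
$$ T[x]\ \equiv\ \bigvee_{j:\ R_j\ \mathrm{has}\ k\ \mathrm{arguments}}
      \big(h_\alpha(\vec B_j)=x\ \wedge\ q_j\big). $$
An empty disjunction is 0. By Lemma 4 each subformula $A$ has a translation
$A^*$.

We derive the translations of the sequents of the proof, in order. From
(\ref{truth}) we obtain $A^*\lra A$ for atoms and constants,
$(A\wedge B)^*\lra(A^*\wedge B^*)$, and likewise for $\vee$ and $\neg$. These
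take care of the axioms and rules of \PK. In an instance of \AX, the
translations of the first two formulas give $A^*\lra B^*$. The two
occurrences of $R$ have the same gate formula, when their arguments are
taken in the original order. So the translated axiom follows from
(\ref{truth}) by substitution of equivalents. Thus we have a short proof of
$\Gamma^*\ra\Delta^*$.

Next, from ${\cal E}$ and $\Sep_\alpha$ we derive $A^*\lra A^\flat$ for each
subformula $A$ of $S$, by induction on $A$. The only case which needs comment
is $A=R_i$. By (\ref{truth}) and the induction hypothesis, $R_i^*$ holds iff
for some $R_j$ with the same number of arguments,
$$ h_\alpha(\vec B_j)=h_\alpha(\vec B_i)\ \wedge\ q_j. $$
If $q_i$ holds, we take $j=i$. Conversely, given such a $j\neq i$, we get
$\vec B_j=\vec B_i$ from $\Sep_\alpha$, and then $q_i$ from ${\cal E}$.

So for each $\alpha$ there is a short \LF\ proof of
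$$ \Sep_\alpha,\ {\cal E},\ \Gamma^\flat\ \ra\ \Delta^\flat. $$
We use different extension atoms for different $\alpha$, and cut these $Q$
sequents against the sequent of Lemma 5. $\Box$

The general simulation of branching program proofs by Frege proofs in [5]
has cost $s^{O(\log s)}$. For proofs which come from \PKR\ we can do better.

{\bf Theorem 3:} If $S$ has a \PKR\ proof of size $s$, then $S^\flat$ has a
\PK\ proof of size $s^{O(\log s/\log\log s)}$.

{\bf Proof:} We may use a ternary if-then-else connective in the course of
the proof. By Reckhow's theorem [14] that Frege systems over different
finite complete bases are polynomially equivalent, it can be removed at
polynomial cost. Extension atoms entered the proof of Theorem 2 only through
Lemma 4. So it suffices to find ordinary formulas $v^*$ satisfying
(\ref{truth}), with formulas and proofs of the stated size.

Number the children of $v$ by decreasing size, and let $\ell=\min(k,b)$. Let
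$G'_v$ be the complete if-then-else tree which tests $z_1,\ldots,z_\ell$ in
this order, and has $G_v(c_1,\ldots,c_\ell,z_{\ell+1},\ldots,z_k)$ at the leaf
$c_1\ldots c_\ell$. Then $G'_v$ has length at most $s^C$ for a constant $C$,
and $G'_v\lra G_v$ has a short proof. Define $v^*$ to be
$G'_v(v_1^*,\ldots,v_k^*)$. Then (\ref{truth}) follows by substitution into
that proof.

In $G'_v$ the variable $z_j$ occurs $2^{j-1}$ times if $j\leq b$, and at most
$s^C$ times if $j>b$. Since $b=\Theta(\log s)$, there is a number
$g=O(\log s/\log\log s)$ such that each $z_j$ occurs at most $j^g$ times. By
induction $v^*$ has length at most $s^C|v|^{g+1}$, because (\ref{size}) gives
$$ 1+\sum_j j^g|v_j|^{g+1}\ \leq\ 1+|v|^g(|v|-1)\ \leq\ |v|^{g+1}.
   \qquad\Box $$

These theorems also limit how much a particular oracle can help in proving
ordinary tautologies.

{\bf Corollary:} Let $W$ be any set of binary strings, computable or not.
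Add to \PKR\ the axioms $\ra R(w)$ for $w\in W$, and $R(w)\ra$ for
$w\notin W$, where $R(w)$ has the bits of $w$ as its arguments. If an
$R$-free sequent has a proof of size $s$ in this system, then it has an \LF\
proof of size $s^{O(1)}$ and a \PK\ proof of size
$s^{O(\log s/\log\log s)}$. The constants do not depend on $W$.

{\bf Proof of the Corollary:} Add to every antecedent the formulas $R(w)$ and
$\neg R(w)$ which correspond to the new axioms used. This gives a \PKR\ proof
of polynomial size. Apply Theorem 2 or Theorem 3, and replace each $q_i$ by
its truth value according to $W$. A defining axiom which tested $q_i$ is
replaced by one which tests any ordinary atom and has the selected successor
on both branches. The added hypotheses, including ${\cal E}$, are now true
formulas without atoms. So they have short proofs, and can be cut. $\Box$

{\bf Work to be done:}

$\bullet$ Decide whether the bound in Theorem 3 can be made polynomial. A
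proof which translates one formula at a time, as ours does, would need
polynomial size formulas for the iterated composition in the Example.

$\bullet$ Allow oracles whose values are strings of $\log n$ bits, nested as
terms. The value problem then includes general tree evaluation. Our
procedure keeps a node's value on the stack, so it does not give logarithmic
space in this case.

{\bf References}

1. Wilhelm Ackermann, {\em Solvable Cases of the Decision Problem}.
North-Holland, 1954.

2. Michael Ben-Or and Richard Cleve, Computing Algebraic Formulas Using a
Constant Number of Registers. SIAM J. Computing 21, 1992.

3. Samuel Buss, The Boolean Formula Value Problem is in ALOGTIME. STOC 1987.

4. Samuel Buss, Polynomial Size Proofs of the Propositional Pigeonhole
Principle. J. Symbolic Logic 52, 1987.

5. Sam Buss, Anupam Das, and Alexander Knop, Proof Complexity of Systems of
(Non-Deterministic) Decision Trees and Branching Programs. arXiv:1910.08503.

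6. James Cook and Ian Mertz, Tree Evaluation is in Space
$O(\log n\cdot\log\log n)$. STOC 2024.

7. Stephen Cook, Relativized Propositional Calculus. Working paper, 2012.
arXiv:1203.2168.

8. Stephen Cook, Pierre McKenzie, Dustin Wehr, Mark Braverman, and Rahul
Santhanam, Pebbles and Branching Programs for Tree Evaluation.
ACM Transactions on Computation Theory 3, 2012.

9. Stephen Cook and Phuong Nguyen, {\em Logical Foundations of Proof
Complexity}. Cambridge University Press, 2010.

10. Anupam Das and Avgerinos Delkos, Prover-Adversary Games for Systems over
(Non-Deterministic) Branching Programs. arXiv:2508.16014.

11. Oded Goldreich, On the Cook-Mertz Tree Evaluation Procedure. ECCC, 2024.

12. Mauricio Karchmer, Ran Raz, and Avi Wigderson, Super-Logarithmic Depth
Lower Bounds via the Direct Sum in Communication Complexity.
Computational Complexity 5, 1995.

13. Nancy Lynch, Log Space Recognition and Translation of Parenthesis
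Languages. J. ACM 24, 1977.

14. Robert Reckhow, {\em On the Lengths of Proofs in the Propositional
Calculus}. PhD thesis, University of Toronto, 1976.

\end{document}
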